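# Optimism with Generalized Linear Function Approximation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\tilde O(H\sqrt{d^3T})$ regret bound of Wang, Wang, Du and Krishnamurthy for least-squares value iteration with generalized linear models under optimistic closure. The regression analysis reduces to Markov's inequality for one random variable, an integral over the parameters of both the predictor and its regression target. The proof uses no covering numbers, no self-normalized inequality and no induction for optimism. The algorithm is unchanged, the constants are explicit, and the link function only needs to be bi-Lipschitz.

## 1 Introduction

We consider exploration in episodic reinforcement learning when the state space is too large to tabulate. Wang, Wang, Du and Krishnamurthy (2019), henceforth WWDK, showed that an optimistic form of value iteration has regret $\tilde O(H\sqrt{d^3T})$ with $d$-dimensional generalized linear models. Their hypothesis, optimistic closure, asks that the Bellman backup of every optimistic estimate belong to the model class.

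The difficulty is that the algorithm computes its regression targets from the same data on which it regresses, so the regression noise is not a martingale difference sequence. WWDK handle this in stages. They cover the optimistic functions by a finite net and linearize the link. They then control the random slopes through the second derivative, cover the pairs of regression parameters by a second net, and derive and invert a self-normalized inequality.

In this paper, one averaging argument replaces all of these stages. A predictor and a target are jointly described by a point of a convex body of dimension $d^2+2d$. To each point we attach an exponential of mean at most one. A poor least-squares fit makes this exponential large at one point, and hence on a small copy of the body near that point. Its integral over the body is then large, which Markov's inequality shows to be unlikely.

The whole proof is in Section 5. Apart from Markov's inequality, its only probabilistic input is Hoeffding's lemma, recalled in Appendix A.

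## 2 Preliminaries

The MDP has state space $\mathcal S$, finite action set $\mathcal A$ and horizon $H$. An episode $(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$ starts from $s_1\sim\mu$. Given the past, the law of $(r_h,s_{h+1})$ depends only on $(s_h,a_h)$. Rewards lie in $[0,1]$, and $\sum_h r_h\le1$ almost surely.

A policy $\pi$ has value $V^\pi=\mathbb E_\pi\sum_h r_h$, and $V^\star=\sup_\pi V^\pi$. With a second subscript for the episode, the regret is
$$\mathrm{Reg}(T)=TV^\star-\mathbb E\sum_{t=1}^T\sum_{h=1}^H r_{h,t}.$$
All functions and tie-breaking rules are taken to be measurable.

### 2.1 Q-values and function approximation

For bounded $Q:\mathcal S\times\mathcal A\to\mathbb R$, put
$$V_Q(s)=\max_aQ(s,a),\qquad \mathcal T_hQ(s,a)=\mathbb E[\,r_h+V_Q(s_{h+1})\mid s_h=s,\ a_h=a\,].$$
We regard $s_{H+1}$ as a terminal symbol at which every $V_Q$ is zero. Thus $\mathcal T_HQ$ is the mean reward, whatever $Q$ is.

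Let $\mathbb B_d$ be the Euclidean unit ball. A known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb B_d$ and a known link $f:[-1,1]\to[-1,1]$ define the model class
$$\mathcal G=\{f(\langle\phi,\theta\rangle):\theta\in\mathbb B_d\}.$$

**Assumption 1.** There are $0<\kappa\le K$ such that $\kappa|z-z'|\le|f(z)-f(z')|\le K|z-z'|$ for all $z,z'\in[-1,1]$.

WWDK assume $\kappa\le|f'|\le K$ and $|f''|\le M$, which implies Assumption 1 by the mean value theorem. Taking $z=1$ and $z'=-1$ shows that $\kappa\le1$.

### 2.2 The expressivity assumption

Write $\|x\|_A=\sqrt{x^\top Ax}$. For a parameter $\Gamma>0$, the optimistic class is
$$\mathcal G_{\rm up}=\Big\{\min\{1,\ f(\langle\phi,\theta\rangle)+c\|\phi\|_A\}:\ \theta\in\mathbb B_d,\ 0\le c\le\Gamma,\ 0\preceq A\preceq I\Big\}.$$

**Assumption 2 (optimistic closure).** $\mathcal T_hg\in\mathcal G$ for all $g\in\mathcal G_{\rm up}$ and $1\le h\le H$.

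### 2.3 Related work

The linear version of the algorithm is due to Jin et al. (2020), whose analysis combines a self-normalized inequality with a cover of the value functions. A shorter route starts from the exponential inequality for least squares, as used by Russo and Van Roy (2013) and brought to value iteration by Wang, Salakhutdinov and Yang (2020).

The simplest earlier treatments we know take this route. Foster and Rakhlin (2023) analyze the linear algorithm through a uniform least-squares lemma, a covering bound and an optimism lemma. Tran et al. (2026) give a compact regression argument for general classes, with nets for predictors and for targets. We keep the exponential inequality and a Lipschitz estimate. We dispense with the nets, the bounds on their sizes and the union bound over their elements.

The devices we use are known. Shrinking a convex body toward a point is the argument of Blum and Kalai (1999) for universal portfolios. Lee, Yun and Jun (2024) used it to build confidence sequences for generalized linear models with a fixed true parameter. Dann et al. (2021) average exponentiated temporal-difference losses over priors to analyze posterior sampling. Lemma 1 is a case of the value-difference identities of Cai et al. (2020) and Shani et al. (2020). Lemma 3 is the elliptical potential lemma (see Abbasi-Yadkori et al., 2011).

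Our contribution is to apply the shrinking argument jointly to the predictor and the optimistic target, and to obtain the theorem of WWDK directly from it. None of the results cited in this subsection is assumed below.

## 3 On optimistic closure

We make explicit two conventions on which the analysis of WWDK also relies.

First, they write the closure condition for $h<H$, but also use it at $h=H$, both for realizability and to define their comparison parameter. It is needed there: for $H=1$ there would otherwise be no assumption relating rewards to features.

Second, the bonus coefficient $\gamma$ must be at most $\Gamma$, so that the algorithm's estimates lie in $\mathcal G_{\rm up}$. This is the purpose of their choice of $\Gamma$ as a polynomial in $d$ and $\log T$. Since their $\gamma$ grows only like $\sqrt{\ln\Gamma}$, some $\Gamma=\tilde O(d)$ suffices.

Because $f$ takes values in $[-1,1]$, Assumption 2 gives
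$$|g|\le1\quad\text{and}\quad|\mathcal T_hg|\le1\qquad\text{for all }g\in\mathcal G_{\rm up}.\tag{1}$$

## 4 Algorithm and main result

**Algorithm 1 (LSVI-UCB, as in WWDK).** Set $\bar Q_{h,0}\equiv1$ for $h\le H$, $\bar Q_{H+1,t}\equiv0$ and $\Lambda_{h,0}=I$. For $t=1,\dots,T$:

1. Play the policy $\pi_t$ that is greedy for $(\bar Q_{h,t-1})_{h\le H}$, and put $x_{h,t}=\phi(s_{h,t},a_{h,t})$.
2. For $h=H,\dots,1$, compute
$$\hat\theta_{h,t}\in\arg\min_{\theta\in\mathbb B_d}\sum_{\tau\le t}\Big(r_{h,\tau}+V_{\bar Q_{h+1,t}}(s_{h+1,\tau})-f(\langle x_{h,\tau},\theta\rangle)\Big)^2,\tag{2}$$
$$\Lambda_{h,t}=I+\sum_{\tau\le t}x_{h,\tau}x_{h,\tau}^\top,\qquad b_{h,t}=\gamma\|\phi\|_{\Lambda_{h,t}^{-1}},$$
$$\bar Q_{h,t}=\min\{1,\ f(\langle\phi,\hat\theta_{h,t}\rangle)+b_{h,t}\}.$$

### 4.1 Main result

WWDK define regret as an expectation but state their bound with high probability. To cover every reading, let $\rho_t$ denote throughout either the realized return $\sum_hr_{h,t}$ or the value $V^{\pi_t}$.

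**Theorem 1.** Let $N=(1+K+\Gamma)TH$. Suppose that Assumptions 1 and 2 hold and that
$$12K\kappa^{-1}\sqrt{1+d^2\ln N}\ \le\ \gamma\ \le\ \Gamma.$$
Then, for either choice of $\rho_t$, with probability at least $1-1/(TH)$,
$$\sum_{t=1}^T(V^\star-\rho_t)\ \le\ 1+4H\sqrt{T\ln(2TH)}+2\gamma H\sqrt{2dT\ln(1+T/d)}.\tag{3}$$
Moreover, $\mathrm{Reg}(T)$ is at most the right side of (3) plus one.

The coefficient of WWDK is $\gamma=CK\kappa^{-1}\sqrt{1+M+K+d^2\ln N}$ for a universal constant $C$. It meets our lower bound for every $C\ge12$, and (3) then becomes
$$O\Big(H\sqrt{T\ln(2TH)}+HK\kappa^{-1}\sqrt{(1+M+K+d^2\ln N)\,Td\ln(1+T/d)}\Big)=\tilde O\big(H\sqrt{d^3T}\big).$$

This is their Theorem 1, in the form reached at the end of their Appendix B. Their main text shortens $\ln N$ to $\ln(KTH)$ and $\ln(1+T/d)$ to $\ln(T/d)$. For constant $K$ and polynomial $\Gamma$, this changes only constants once $T\ge2d$ and $KTH\ge2$. Theorem 1 also shows that the additive terms $M+K$ can be dropped from $\gamma$ and from the regret.

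## 5 Proof

We show that the Bellman residuals
$$\Delta_{h,t}=\bar Q_{h,t}-\mathcal T_h\bar Q_{h+1,t}$$
control the regret whenever they are nonnegative, that they lie between $0$ and $2b_{h,t}$, and that the bonuses have a small sum.

### A regret decomposition

A greedy policy is exactly optimal once the Bellman residuals are added to the rewards. This observation replaces the usual inductive comparison with $Q^\star$.

**Lemma 1.** Let $Q_1,\dots,Q_H$ be bounded, let $Q_{H+1}=0$, and let $\hat\pi$ be greedy for these functions. If $\Delta_h=Q_h-\mathcal T_hQ_{h+1}\ge0$ for all $h$, then
$$V^\star\le\mathbb E_{\hat\pi}\sum_{h=1}^H\big(r_h+\Delta_h(s_h,a_h)\big).$$

*Proof.* For every policy $\pi$,
$$V^\pi\le\mathbb E_\pi\sum_h\big(r_h+\Delta_h(s_h,a_h)\big)=\mathbb E_\pi\sum_h\big(Q_h(s_h,a_h)-V_{Q_{h+1}}(s_{h+1})\big)\le\mathbb E\,V_{Q_1}(s_1).$$
The last step uses $Q_h(s_h,a_h)\le V_{Q_h}(s_h)$ and telescopes. It is an equality for $\pi=\hat\pi$, and its right side does not depend on $\pi$. ∎

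### Deviation analysis

**Lemma 2.** Under the hypotheses of Theorem 1, with probability at least $1-1/(2TH)$, we have $0\le\Delta_{h,t}\le2b_{h,t}$ on $\mathcal S\times\mathcal A$ for all $1\le h\le H$ and $1\le t\le T$.

*Proof.* Let $\nu$ be the uniform probability measure on the convex body
$$W=\mathbb B_d\times\mathbb B_d\times\{B\in\mathbb R^{d\times d}:\|B\|_{\rm op}\le1\},$$
which has dimension $D=d^2+2d$. A point $w=(\theta,\eta,B)\in W$ determines
$$q_w=f(\langle\phi,\theta\rangle)\in\mathcal G,\qquad g_w=\min\{1,\ f(\langle\phi,\eta\rangle)+\gamma\|B\phi\|_2\}\in\mathcal G_{\rm up}.$$
For given $h$ and $w$, define the target, the noise and the prediction error in episode $\tau$ by
$$y_\tau=r_{h,\tau}+V_{g_w}(s_{h+1,\tau}),\qquad \xi_\tau=y_\tau-\mathcal T_hg_w(s_{h,\tau},a_{h,\tau}),\qquad u_\tau=(q_w-\mathcal T_hg_w)(s_{h,\tau},a_{h,\tau}).$$
By (1), we have $y_\tau\in[-1,2]$, $|\xi_\tau|\le3$ and $|u_\tau|\le2$. Put
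$$Z_{h,t}(w)=\frac1{18}\sum_{\tau\le t}\big(4u_\tau\xi_\tau-u_\tau^2\big).$$

*Step 1: average.* Fix $w$. Given the history through the choice of $a_{h,\tau}$, the number $u_\tau$ is determined and $\xi_\tau$ has mean zero. Hoeffding's lemma, in the form (6) with $\ell=3$ and $\lambda_\tau=2u_\tau/9$, gives $\mathbb E\,e^{Z_{h,t}(w)}\le1$. By Tonelli's theorem and Markov's inequality, with probability at least $1-1/(2TH)$,
$$\sum_{h=1}^H\sum_{t=1}^T\int_We^{Z_{h,t}}\,d\nu\ \le\ 2(TH)^2\ \le\ 2N^2.\tag{4}$$
Assume (4). The rest of the proof is deterministic.

*Step 2: shrink.* For any $w\in W$, the set $(1-\frac1N)w+\frac1NW$ lies in $W$ and has measure $N^{-D}$. Passing from $w$ to a point of this set moves each of $\theta,\eta,B$ by at most $2/N$ in norm. It therefore moves $q_w$ and $g_w$ uniformly by at most $2(K+\gamma)/N\le2/T$. Maxima and expectations preserve this bound, so $u_\tau$ and $\xi_\tau$ move by at most $4/T$.

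For $|u|\le2$ and $|\xi|\le3$, the partial derivatives of $4u\xi-u^2$ are at most $16$ and $8$ in absolute value. Hence $Z_{h,t}$ moves by at most $24\cdot4/18<6$. Restricting the integral in (4) to this set gives $N^{-D}e^{Z_{h,t}(w)-6}\le2N^2$. Since $D+2\le5d^2$,
$$Z_{h,t}(w)\le7+5d^2\ln N\qquad\text{for all }h,t\text{ and all }w\in W.\tag{5}$$

*Step 3: substitute.* Take $w=(\hat\theta_{h,t},\hat\theta_{h+1,t},\Lambda_{h+1,t}^{-1/2})$ if $h<H$, and $w=(\hat\theta_{H,t},0,0)$ if $h=H$. In both cases $w\in W$, the $y_\tau$ are the targets in (2), and $\mathcal T_hg_w=\mathcal T_h\bar Q_{h+1,t}$. By Assumption 2, this backup equals $m=f(\langle\phi,\bar\theta\rangle)$ for some $\bar\theta\in\mathbb B_d$.

Comparing $\hat\theta_{h,t}$ with $\bar\theta$ in (2) gives $\sum_\tau(\xi_\tau-u_\tau)^2\le\sum_\tau\xi_\tau^2$, which rearranges to $\sum_\tau u_\tau^2\le18Z_{h,t}(w)$. By Assumption 1, (5) and $\kappa\le1$,
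$$\kappa^2\|\hat\theta_{h,t}-\bar\theta\|_{\Lambda_{h,t}}^2\ \le\ 4\kappa^2+\sum_{\tau\le t}u_\tau^2\ \le\ 130+90d^2\ln N\ \le\ (\kappa\gamma/K)^2.$$
The Cauchy–Schwarz inequality now gives, at every state and action,
$$|q_w-m|\le K\|\hat\theta_{h,t}-\bar\theta\|_{\Lambda_{h,t}}\|\phi\|_{\Lambda_{h,t}^{-1}}\le b_{h,t}.$$
Since $m\le1$, it follows that $m\le\min\{1,q_w+b_{h,t}\}\le m+2b_{h,t}$. The middle term is $\bar Q_{h,t}$. ∎

### The potential argument

**Lemma 3.** For every $h$, $\ \sum_{t=1}^Tb_{h,t-1}(s_{h,t},a_{h,t})\le\gamma\sqrt{2dT\ln(1+T/d)}$.

*Proof.* Let $z_t=\|x_{h,t}\|^2_{\Lambda_{h,t-1}^{-1}}\in[0,1]$. Then $\det\Lambda_{h,t}=(1+z_t)\det\Lambda_{h,t-1}$, so
$$\sum_tz_t\le2\sum_t\ln(1+z_t)=2\ln\det\Lambda_{h,T}\le2d\ln(1+T/d).$$
The last step is the AM–GM inequality with $\operatorname{tr}\Lambda_{h,T}\le d+T$. The sum in the lemma is $\gamma\sum_t\sqrt{z_t}\le\gamma\sqrt{T\sum_tz_t}$. ∎

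### Wrapping up

*Proof of Theorem 1.* Let $\mathcal F_t$ be generated by the first $t$ episodes. For $2\le t\le T$, put
$$Y_t=\rho_t+\sum_{h=1}^H\Delta_{h,t-1}(s_{h,t},a_{h,t}).$$
By (1), $Y_t$ always lies in $[-2H,2H+1]$. For either choice of $\rho_t$ we have $\mathbb E[\rho_t\mid\mathcal F_{t-1}]=V^{\pi_t}$. So on the event of Lemma 2, Lemma 1 gives $V^\star\le\mathbb E[Y_t\mid\mathcal F_{t-1}]$.

The Azuma–Hoeffding inequality (7), with $\ell=5H$, shows that with probability at least $1-1/(2TH)$,
$$\sum_{t=2}^T\mathbb E[Y_t\mid\mathcal F_{t-1}]\le\sum_{t=2}^TY_t+4H\sqrt{T\ln(2TH)}.$$
When both events hold,
$$\sum_{t=2}^T(V^\star-\rho_t)\le2\sum_{h=1}^H\sum_{t=2}^Tb_{h,t-1}(s_{h,t},a_{h,t})+4H\sqrt{T\ln(2TH)}.$$
The first episode adds at most one, and Lemma 3 yields (3).

Finally, the left side of (3) has mean $\mathrm{Reg}(T)$ and never exceeds $T$. The failure event therefore contributes at most $T/(TH)\le1$ to that mean. ∎

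## 6 Discussion

The regret bound of WWDK follows from one integral, one telescoping sum and one determinant. Errors are measured through predictions until the last step of Lemma 2, so the link is never linearized and its second derivative plays no role. The comparison parameter $\bar\theta$ is chosen only after the probabilistic argument is over, and it need be neither unique nor continuous in the target.

This also avoids two steps of the December 2019 proof that need further justification. Its Appendix B infers that two parameters are close from the closeness of their predictions, which can fail for degenerate features. Its Appendix C applies Azuma's inequality with random bounds on the increments.

We have not improved the rate or weakened the closure assumption. The matrix $B$ contributes $d^2$ dimensions to $W$, and this is why the proof needs $\gamma$ of order $d$ rather than $\sqrt d$. A sharper bound by this method would require a prior that gives more mass to the bonuses the algorithm actually produces.

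## Appendix A Tail inequalities

Hoeffding's lemma (Hoeffding, 1963) states that if $Y$ takes values in an interval of length $\ell$, then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.

Let $Y_1,\dots,Y_n$ take values in such an interval and be adapted to a filtration $(\mathcal H_i)_{i\ge0}$. Put $\xi_i=Y_i-\mathbb E[Y_i\mid\mathcal H_{i-1}]$, and let $\lambda_i$ be bounded and $\mathcal H_{i-1}$-measurable. Applying the lemma conditionally for $i=n,\dots,1$ gives
$$\mathbb E\exp\sum_{i=1}^n\Big(\lambda_i\xi_i-\frac{\ell^2\lambda_i^2}8\Big)\le1.\tag{6}$$
For $\delta\in(0,1)$, the choice $\lambda_i=-\ell^{-1}\sqrt{8\ln(1/\delta)/n}$ and Markov's inequality give the Azuma–Hoeffding inequality
$$\Pr\Big[\sum_{i=1}^n\xi_i<-\ell\sqrt{\tfrac n2\ln(1/\delta)}\Big]\le\delta.\tag{7}$$
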